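# Optimal Detection Delay in the Multivariate Singular Spectrum Analysis Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Alanqary, Alomar and Shah showed that a CUSUM test built on multivariate singular spectrum analysis (mSSA) detects a change with delay $O(\log\gamma)$ while running for time $\gamma$ between false alarms. Their theorem needs a well-conditioned training matrix and an angle between the pre-change and post-change subspaces. We give a polynomial-time detector that needs neither. Its delay is asymptotically $2\sigma^2\log\gamma/P$, where $P$ is the power of the difference between the two signals. No procedure does better, even if it knows both signals. Our bound is non-asymptotic, and for weak changes its dependence on the number of series and on the model order is minimax optimal. The detector uses a training period proportional to the delay. A second version keeps the fixed training period and the hypotheses of the original theorem, and removes a term linear in the number of series from the coefficient of $\log\gamma$.

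## 1 Introduction

Online change point detection asks for an alarm soon after the dynamics of a time series change, and rarely otherwise. Trends and seasonality make this hard, because the mean moves in an unknown way even when nothing has changed.

Alanqary, Alomar and Shah [1] study this problem for $N$ series that follow the spatio-temporal model of mSSA. They estimate the subspace spanned by lagged pre-change vectors and accumulate the energy that falls outside it. Their Theorems 4.1–4.3 give run length $e^{\Omega(h)}$ and delay $O(h)$ at threshold $h$.

This guarantee has two weaknesses. It says nothing when the two subspaces intersect, as they do after a change of amplitude or phase, or when one harmonic survives the change. Also, the statistic collects noise from every frequency, although the change occupies only a few.

**Contributions.** We keep only the largest periodogram ordinates of a residual, and prove three results.

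1. With forecast residuals, every persistent change is detected with the first-order delay of an oracle. No spectral gap, subspace angle, amplitude bound or frequency separation is assumed (Theorem 4.1).
2. With the residuals and hypotheses of [1], the coefficient of $\log\gamma$ loses its term linear in $N$ (Theorem 4.2).
3. Lower bounds match the leading constant of Theorem 4.1 for every bounded pair of signals, and its full rate for weak changes (Theorem 4.3).

The table uses notation from Section 2, where we also show that $a_1\le P$.

| | Changes covered | Coefficient of $\log\gamma$ in the delay bound |
|---|---|---|
| [1] | $a_0<a_1$ | at least $4\sigma^2/a_1+16(1-k_0/L)N\sigma^4/a_1^2$ |
| Theorem 4.2 | $a_0<a_1$ | $(2+o(1))\sigma^2/(\sqrt{a_1}-\sqrt{a_0})^2$ |
| Theorem 4.1 | $P>0$ | $(2+o(1))\sigma^2/P$ |
| Any procedure | | at least $(2-o(1))\sigma^2/P$ |

Appendix A discusses related work, and Appendix B contains the proofs.

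**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $f(s:t)$ for the matrix with rows $f(s),\dots,f(t)$. Constants $C$ are universal, and $C_\eta$ depends only on $\eta$. Both may change from line to line.

## 2 Model

We observe $X(t)=f(t)+e(t)\in\mathbb R^N$ for $t\ge1$. The noise entries are independent $N(0,\sigma^2)$, with $\sigma$ known. The mean is $f_0(t)$ for $t<\tau$ and $f_1(t)$ for $t\ge\tau$. The first $T_0$ observations are training data, so $\tau>T_0$.

A sequence has *order at most $k$* if there are real $\theta_1,\dots,\theta_k$ with
$$f(t)=\sum_{i=1}^k\theta_if(t-i)\qquad(t>k).$$
It is *non-explosive* if the $\theta_i$ can be chosen so that all roots of $z^k-\sum_i\theta_iz^{k-i}$ lie in the closed unit disk.

**Property 2.1.** Both $f_0$ and $f_1$ have order at most a known $k$, and $f_0$ is non-explosive.

We assume this throughout. In [1], each signal is a combination of $R$ bounded series of Hankel rank at most $G$. By Kronecker's theorem each such series has order at most $G$, and boundedness makes it non-explosive. Multiplying the characteristic polynomials gives Property 2.1, with $k$ the larger of the two values of $RG$. Polynomial trends are also allowed here.

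**Definition 2.1.** The change $g=f_1-f_0$ is *$(P,\ell)$-persistent*, for $P>0$ and $\ell\ge0$, if $\sum_{t\in I}\|g(t)\|^2\ge P(|I|-\ell)$ for every interval $I$ after $T_0$.

A bounded $g$ is a finite sum of undamped harmonics plus a geometrically decaying term. It therefore has an average power $P(g)\ge0$ satisfying
$$\sup_I\Big|\sum_{t\in I}\|g(t)\|^2-P(g)|I|\Big|<\infty.\tag{1}$$
So a bounded change either dies out or is $(P(g),\ell)$-persistent for some $\ell$.

**Performance.** For a stopping time $\hat\tau>T_0$, put
$$ARL_0=\mathbb E_\infty[\hat\tau-T_0],\qquad \mathcal D=\sup_{\tau>T_0}\mathbb E_\tau[\hat\tau-\tau+1\mid\hat\tau\ge\tau].$$
The delay $ARL_1$ of [1] corresponds to the single value $\tau=T_0+1$.

**The conditions of [1].** Let $L$ be their lag and $k_0$ their retained rank. Let $\hat U_\perp\in\mathbb R^{L\times(L-k_0)}$ be their orthonormal basis for the complement of the estimated subspace. On their training event, inequalities (26) and (39) of [1] give, for $t\ge T_0+L$,
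$$\|\hat U_\perp^Tf_0(t-L+1:t)\|^2\le La_0,\qquad \|\hat U_\perp^Tf_1(t-L+1:t)\|^2\ge La_1.\tag{2}$$
In their notation, $La_0=qR_0\lambda_1^{\max,0}$ and $La_1=(1-\delta-q)\lambda_1^{\min,1}$. Here $q$ bounds the estimation error and $\delta$ is the cosine of the smallest angle between the subspaces. Their feasibility condition is exactly $a_0<a_1$.

Projecting off the true pre-change subspace shows that each length-$L$ window of $g$ has energy at least $(1-\delta^2)\lambda_1^{\min,1}\ge La_1$. Every change covered by [1] is therefore $(a_1,L)$-persistent.

## 3 Algorithm

Fix a target run length $\gamma\ge3$ and an accuracy $\eta\in(0,1/30]$. Set
$$b=\log\gamma,\qquad K=\lceil2k/\eta\rceil,\qquad K_n=\min(K,n),\qquad x_n=b+3K\log(e+en/K).$$

**The scan.** Write $\operatorname{cas}=\cos+\sin$. The Hartley vectors $n^{-1/2}(\operatorname{cas}(2\pi ij/n))_{i=1}^n$, $j\in[n]$, form an orthonormal basis that diagonalizes every real symmetric circulant matrix. Let $\Pi_J$ be the projection onto those indexed by $J$.

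For each start $s$ and length $n$, we form a residual matrix $Y$ with one row for each time in $I=[s,s+n-1]$. Define
$$S_{s,n}=\max_{|J|=K_n}\big\{\|\Pi_JY\|^2-v_J\big\}.$$
The centering $v_J$ is the mean of $\|\Pi_JY\|^2$ when the fitted linear map that produces $Y$ is frozen and applied to pure noise. Both terms are additive in $J$, so the maximum is found by sorting.

The scan raises an alarm at time $s+n-1$ if $S_{s,n}$ exceeds
$$h_n=\big(\sqrt{na_0}+\sigma\sqrt{2x_n}\big)^2+\sigma^2\big(\eta x_n+3\sqrt{NKx_n}\big).\tag{3}$$

**Forecast version.** Use $a_0=0$ in (3). With $c_0$ a small universal constant, set
$$M=\lfloor\min(T_0,\gamma)/3\rfloor,\qquad \bar n=\lfloor c_0\eta^2M/k^4\rfloor,\qquad\varepsilon=2^{12}k^2/M,$$
and assume $\bar n\ge1$. On the lags $\mathcal L=\{\bar n+1,\dots,M\}$, define the atoms $u_l(j)=\operatorname{cas}(2\pi lj/M)$, $l\in[M]$, and the convex set
$$\mathcal F=\Big\{\phi=\sum_lp_lu_l:\ \|p\|_1\le\varepsilon,\ \|\phi\|^2\le\varepsilon\Big\}.$$
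For each $s>T_0$, do the following.

1. Put $X_j=X(s-M-j:s-1-j)$. Let $\nu$ be the smaller of $NM\sigma^2$ and the least eigenvalue of the Gram matrix of $(X_j)_{j\in\mathcal L}$.
2. Let $\hat\phi$ minimize $\Psi(\phi)=\|X_0-\sum_j\phi_jX_j\|^2-\nu\|\phi\|^2$ over $\mathcal F$. The choice of $\nu$ makes $\Psi$ convex.
3. Scan the residuals $Y(t)=X(t)-\sum_j\hat\phi_jX(t-j)$ for all $n\le\bar n$.

Since every lag exceeds $\bar n$, these forecasts use only data from before $s$.

We also stop at each monitoring time with probability $1/(2\gamma)$, independently of the data. This clock bounds the mean delay on the rare event that the scan misses the change. Each time step costs one convex program in $M$ variables and $\bar n$ scans, which is polynomial in $N$ and $M$.

**Subspace version.** Use $a_0$ from (2), which is also needed to tune the test in [1]. Let $Y(t)$ be the vectorization of $L^{-1/2}\hat U_\perp^TX(t-L+1:t)$. Scan all $s\ge T_0+L$ and $n\ge1$, with no clock.

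## 4 Theoretical Results

We begin with the accuracy of the forecast. Let $d\in\mathbb R^{n\times N}$ have rows $f_0(t)-\sum_j\hat\phi_jX(t-j)$, $t\in I$. Let $H_\phi$ be the matrix that maps the past of one series to its $n$ forecasts under $\phi$. Put
$$V_J=\|\Pi_JH_{\hat\phi}\|^2,\qquad y_n=x_n+\sqrt{Nx_n},\qquad\zeta=\varepsilon\sqrt{M\bar n}\le2^{12}\sqrt{c_0}\,\eta.$$
We take $c_0$ small enough that $\zeta\le1$. Since $\varepsilon M\ge1$, we have $V_J\le\bar n\varepsilon\le\zeta^2$.

**Proposition 4.1 (Forecast error).** *Fix $T_0<s\le\tau$ and deterministic matrices $G_n\in\mathbb R^{n\times N}$, $n\le\bar n$. There is an event $\mathcal E_s$, determined by $e(s-2M:s-1)$ and of probability at least $1-1/(16\gamma^2)$, on which*
$$\big|\|\Pi_Jd\|^2-N\sigma^2V_J\big|\le C\sigma^2\zeta^2y_n,\qquad|\langle G_n,d\rangle|\le C\sigma\zeta\sqrt{y_n}\,\|G_n\|$$
*for all $n\le\bar n$ and $|J|=K_n$. The constant $C$ does not depend on $c_0$.*

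To state the delay bounds, define
$$\Lambda=\log\Big(e+\frac{\sigma^2\sqrt N}{P}\Big),\qquad\psi(P)=k\Lambda+\sqrt{Nk(b+k\Lambda)},\qquad n_*(P)=\frac{\sigma^2(b+\psi(P))}{P}.$$

**Theorem 4.1 (Main result).** *The forecast version satisfies $\mathbb P_\infty(\hat\tau=t\mid\hat\tau\ge t)\le1/\gamma$ for all $t$, and hence $ARL_0\ge\gamma$. If the change is $(P,\ell)$-persistent and*
$$\min(T_0,\gamma)\ge C_\eta k^4\,(n_*(P)+\ell+1),\tag{4}$$
*then*
$$\mathcal D\le(2+C\eta)\frac{\sigma^2\log\gamma}{P}+C_\eta\frac{\sigma^2\psi(P)}{P}+C(\ell+1).$$

The algorithm does not use $P$ or $\ell$, and neither conclusion is conditional on a training event. The next theorem covers a fixed $T_0$ and arbitrarily large $\gamma$.

**Theorem 4.2 (Under the hypotheses of [1]).** *Condition on any training sample for which (2) holds with $a_0<a_1$. Choose $\eta$ with $(1-\eta)\sqrt{a_1}>\sqrt{a_0}$, and put $P_0=((1-\eta)\sqrt{a_1}-\sqrt{a_0})^2$. For every $\gamma\ge3$, the subspace version has $ARL_0\ge\gamma$ and*
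$$\mathcal D\le(2+C\eta)\frac{\sigma^2\log\gamma}{P_0}+C_\eta\frac{\sigma^2\psi(P_0)}{P_0}+L.$$

For comparison, Appendix B.6 shows that for every admissible tuning, the coefficient of $\log\gamma$ in the bound of [1] is at least
$$\max\Big\{\frac{2\sigma^2}{(\sqrt{a_1}-\sqrt{a_0})^2},\ \ \frac{4\sigma^2}{a_1}+\frac{16(1-k_0/L)N\sigma^4}{a_1^2}\Big\}.\tag{5}$$
As $\eta\to0$, our coefficient is never larger. When $a_0\le a_1/2$ and $k_0\le L/2$, it is smaller by a factor of order at least $1+N\sigma^2/a_1$.

**Theorem 4.3 (Lower bounds).** *Consider any stopping rule, possibly randomized.*

*(a) Fix bounded $f_0,f_1$, both known to the rule, and suppose $ARL_0\ge\gamma$. As $\gamma\to\infty$, uniformly in the rule and in $T_0$,*
$$\mathcal D\ge(2-o(1))\,\sigma^2\log\gamma/P(g).$$
*If $P(g)=0$, then $\mathcal D/\log\gamma\to\infty$.*

*(b) Let $k\ge2$ and $Ck^3\le n_*(P)\le\sqrt\gamma$. If $ARL_0\ge\gamma$ for $f_0=0$, then some $(P,3k)$-persistent sum of $\lfloor k/2\rfloor$ harmonics has $\mathcal D\ge n_*(P)/96$.*

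*(c) Suppose $\mathbb P_\infty(\hat\tau=t\mid\hat\tau\ge t)\le1/\gamma$ for all $t$ and all constant $f_0$. If $\mathcal D\le\sqrt\gamma/2$ for a change from $0$ to a constant of power $P$, then $T_0\ge\sigma^2(\log\gamma-3)/(2P)$.*

Part (a) settles the first-order trade-off in the model of [1] whenever $T_0/\log\gamma\to\infty$. Logarithmic delay is possible exactly when $P(g)>0$. In that case Theorem 4.1, with $\eta\to0$ slowly, attains the optimal value
$$\mathcal D\sim2\sigma^2\log\gamma/P(g).$$
In the range of part (b), and under (4), the minimax delay over $(P,3k)$-persistent changes is $n_*(P)$ up to universal constants. Part (c) shows that a guarantee like Theorem 4.1 requires a training period that grows with $\log\gamma$.

## 5 Discussion

We do not claim that the factor $k^4$ in (4) is optimal, and the numerical constants are not tuned for practice. The minimax statement concerns the class of all signals of order $k$. Subclasses with few latent series may admit better lower-order terms. The analysis assumes independent Gaussian noise of known variance.

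## A Related Work

Two lines of research bear on these results: sequential detection, and inference for solutions of an unknown recurrence.

**Sequential Detection.** The closest work is [1], and we know of no later improvement of its run length bounds in this model. Subspace CUSUM [14, 15] concerns a covariance spike in independent data. The analysis of CHASM [6] concerns vector autoregressions.

First-order optimality for deterministic signals is classical when the pre-change law is known and the waveform is known up to amplitude [8, 12]. For a constant shift from a known mean, [2] obtains a delay with $\sqrt N$ dependence. Here both waveforms and all their frequencies are unknown.

Our lower bounds use the change of measure of Lai [8] and the second moment method of Ingster. Step II of Appendix B.3 is the induction from the Lovász local lemma.

**Unknown Recurrences.** For one series and a fixed sample size, Juditsky and Nemirovski [5] detect off-grid harmonics from the largest periodogram ordinate, with the nuisance frequencies known. Ostrovskii [11] reaches the minimax detection threshold up to logarithmic factors.

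We borrow several tools from this literature. Fitting a filter under a Fourier $\ell_1$ constraint, and squaring a filter to meet that constraint, appear in [4]. Lemma B.3 adapts the averaged projector of [11]. Causal filters of squared norm $O(k^2/M)$ also appear in [11], and related endpoint inequalities in [7]. We build ours from the polynomial of Halász [3].

To these tools we add a gap in the lags and a correction for the noise bias across series. Together they make the forecast error negligible at the scale of the optimal threshold, with a ratio of training time to delay that does not depend on $N$.

## B Proofs of Results in Section 4

By rescaling, we take $\sigma=1$ in B.1–B.5.

### B.1 Helper Lemmas

We have $\binom n{K_n}\le(e+en/K)^K$ and $(1+n/K)^K\ge1+n$. Hence
$$\sum_{n\ge1}\binom n{K_n}e^{-x_n}\le\frac{e^{-2K}}{\gamma}\sum_{n\ge1}\frac1{(1+n)^2}\le\frac1{16\gamma}.\tag{6}$$

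**Concentration inequalities.** The first lemma is standard; compare [9].

**Lemma B.1.** *Let $u>0$.*

*(a) For a square matrix $A$ and independent standard Gaussian vectors $\xi_1,\dots,\xi_N$, with probability at least $1-2e^{-u}$,*
$$\Big|\sum_i(\xi_i^TA\xi_i-\operatorname{tr}A)\Big|\le2\|A\|(\sqrt{Nu}+u).$$

*(b) Let $\xi\sim N(0,\Sigma)$ with $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le\rho$, and let $\|\mu\|=m$. Each of the two inequalities*
$$-2\sqrt{(\rho+2m^2)u}\le\|\mu+\xi\|^2-m^2-\operatorname{tr}\Sigma\le2\sqrt{(\rho+2m^2)u}+2u$$
*holds with probability at least $1-e^{-u}$.*

*Proof.* For $Z\sim N(0,1)$ and $\alpha<1/2$,
$$\log\mathbb Ee^{\alpha(Z^2-1)+\beta Z}=-\alpha-\tfrac12\log(1-2\alpha)+\frac{\beta^2}{2(1-2\alpha)}\le\frac{\alpha^2+\beta^2/2}{1-2\alpha_+}.$$
Diagonalize $(A+A^T)/2$ or $\Sigma$, sum over coordinates, and apply Chernoff's bound. ∎

**Lemma B.2.** *Let $e_j=e(s-M-j:s-1-j)$, and let $\Gamma$ be the Gram matrix of $(e_j)_{j\in\mathcal L}$. With probability at least $1-Me^{-u}$, we have $\Gamma\succeq(NM-M\sqrt{6Nu})I$.*

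*Proof.* Write $\Gamma=\sum_{i=1}^N\Gamma_i$, with one independent positive semidefinite term per series. Then $\mathbb E\Gamma_i=MI$.

For a unit vector $v$, the coordinate $(\Gamma_iv)_j$ is a Gaussian quadratic form with mean $Mv_j$. Its matrix has $M$ nonzero rows, each of norm one, so its variance is at most $2M$. Summing over $j$ gives $\mathbb E\Gamma_i^2\preceq3M^2I$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain $\mathbb Ee^{\lambda(MI-\Gamma_i)}\preceq e^{3\lambda^2M^2/2}I$ for $\lambda>0$. The matrix Laplace bound [13, Theorem 3.6] states that independent symmetric matrices $A_i$ satisfy
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iA_i\Big)\ge a\Big)\le e^{-\lambda a}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\lambda A_i}\Big).$$
Apply it with $A_i=MI-\Gamma_i$, $a=M\sqrt{6Nu}$ and $\lambda=a/(3NM^2)$. ∎

**Recurrences.** The next lemma shows that a few ordinates carry almost all the energy, wherever the frequencies lie.

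**Lemma B.3.** *Suppose the rows $\mu(1),\dots,\mu(n)$ of a matrix $\mu$ satisfy a recurrence of order at most $2k$. Then there are a set $J$ of size $K_n$ and an interval $I'\subseteq[n]$ with $|I'|\ge(1-\eta)n$ such that*
$$\|\Pi_J\mu\|^2\ge\sum_{t\in I'}\|\mu(t)\|^2.$$

*Proof.* Put $w=\lceil\eta n\rceil$. The length-$w$ windows of scalar solutions lie in a subspace of dimension at most $2k$. Let $\Pi$ be the projection onto it. Let $R_i$ extract the cyclic window of length $w$ that starts at $i$, and set
$$\Phi=\frac1w\sum_{i=1}^nR_i^T\Pi R_i.$$
This matrix is symmetric and circulant, with $0\preceq\Phi\preceq I$ and $\operatorname{tr}\Phi\le2kn/w\le K$. Diagonalizing it in the Hartley basis gives $\max_{|J|=K_n}\|\Pi_J\mu\|^2\ge\langle\mu,\Phi\mu\rangle$.

Windows that do not wrap around are fixed by $\Pi$. Therefore
$$\langle\mu,\Phi\mu\rangle\ge\frac1w\sum_{i=1}^{n-w+1}\|R_i\mu\|^2=\frac1w\sum_{j=0}^{w-1}\ \sum_{t=1+j}^{n-w+1+j}\|\mu(t)\|^2.$$
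The right side is an average over intervals of length $n-w+1\ge(1-\eta)n$. Take $I'$ to be the one with least energy. ∎

**Lemma B.4.** *There is $\phi^*\in\mathcal F$ such that every solution $r$ of the non-explosive recurrence of $f_0$ satisfies, for $t>M$,*
$$\text{(a)}\ \ \|r(t)\|^2\le\varepsilon\sum_{j=1}^M\|r(t-j)\|^2,\qquad\text{(b)}\ \ r(t)=\sum_{j\in\mathcal L}\phi^*_jr(t-j).$$

*Proof.* Identify polynomials with their coefficient vectors. Let $z_1,\dots,z_k$ be the characteristic roots, and put $\Theta(z)=\prod_i(1-z_iz)$. Any multiple of $\Theta$ of degree at most $M-k$, used as a filter, annihilates $r$ at times $t>M$. Recall that $\bar n\varepsilon\le1$, that is, $M\ge2^{12}k^2\bar n$.

By Halász [3], for every $m\ge1$ there is a polynomial $H$ of degree at most $m$ with $H(0)=1$, $H(1)=0$ and $|H|\le e^{2/m}$ on the closed unit disk. Averaging it with its conjugate makes the coefficients real.

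Take $m=\lfloor M/(4k)\rfloor\ge M/(8k)$, and set
$$A(z)=\prod_iH(z_iz)=1+\beta(z).$$
This is a real multiple of $\Theta$ of degree at most $M/4$, and $\beta(0)=0$. On the unit circle, $|A|^2\le e^{32k^2/M}\le1+\varepsilon/64$. Parseval's identity gives $\|\beta\|^2\le\varepsilon/64$. Part (a) now follows from Cauchy–Schwarz.

Let $Q$ be the Taylor polynomial of $1/A$ of degree $\bar n$. Since $\sum_{j\le\bar n}|\beta_j|\le\sqrt{\bar n\varepsilon}/8\le1/8$, the geometric series gives $\|Q\|_1\le2$.

The polynomial $\chi=1-AQ$ is supported on degrees in $(\bar n,M/4+\bar n]$, where it agrees with $-\beta Q$. Hence $\|\chi\|^2\le\varepsilon/16$. Also $|\chi|\le1+2|A|\le4$ on the circle.

Put $\phi^*=\chi^2$. It is supported on $\mathcal L$ and has degree at most $M-k$. Since $1-\phi^*=AQ(1+\chi)$ is a multiple of $\Theta$, part (b) holds.

It remains to check that $\phi^*\in\mathcal F$. First, $\|\phi^*\|^2\le16\|\chi\|^2\le\varepsilon$. Second, Hartley inversion gives $\phi^*=\sum_lp_lu_l$ with $|p_l|\le\sqrt2\,|\chi(e^{2\pi il/M})|^2/M$. The discrete Parseval identity then yields $\|p\|_1\le\sqrt2\|\chi\|^2\le\varepsilon$. ∎

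**Solving for the delay.**

**Lemma B.5.** *Let $P'>0$ and $\ell,u\ge0$, and let $C_1$ be a universal constant. The inequality*
$$(n-2\ell)P'\ge(2+2\eta)x_n+4\sqrt{NKx_n}+C_1\big(u/\eta+\sqrt{NKu}\big)\tag{7}$$
*holds whenever*
$$n\ge n(u):=\frac{(2+C\eta)b+C_\eta\big(\psi(P')+u+\sqrt{Nku}\big)}{P'}+4\ell.$$
*If a random variable $T$ satisfies $\mathbb P(T>n(u)+1)\le e^{-u}$ for all $u$, then $\mathbb ET\le n(1)+1$.*

*Proof.* Put $Z=\sqrt N/(\eta P')$ and $\bar x=b+3K\log(e+eZ)$. From $1+n/K\le(1+Z)(1+n/(KZ))$ we get $x_n\le\bar x+3\eta nP'/\sqrt N$. As $\bar x\ge K$,
$$\sqrt{NKx_n}\le\sqrt{NK\bar x}+\sqrt{3K\sqrt N\,\eta nP'}\le2\sqrt{NK\bar x}+\eta nP'.$$
The first two terms on the right of (7) are thus at most
$$13\eta nP'+(2+2\eta)\bar x+8\sqrt{NK\bar x}.$$
The first claim follows from $13\eta\le1/2$ and $\bar x\le b+C_\eta k\log(e+\sqrt N/P')$.

For the second claim, $T$ is stochastically dominated by $n(U)+1$, where $U$ is standard exponential. The function $n(\cdot)$ is concave, so Jensen's inequality applies. ∎

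Since $1+\sqrt{Nk}\le\psi(P')$, the terms involving $u$ in $n(1)$ can be absorbed into $C_\eta\psi(P')$.

### B.2 Proof of Proposition 4.1

Write $\kappa=\varepsilon M$ and $r(t)=f_0(t)-\sum_j\hat\phi_jf_0(t-j)$.

**Step I. Error on the fitting block.** Split $X_j=F_j+e_j$ into signal and noise. The shifted blocks $F_0,\dots,F_M$ obey the recurrence, so they span a space of dimension at most $k$. Let $\Pi$ be the projection onto this space.

Apply Lemmas B.1 and B.2 with $u=4x_1$. Outside an event of probability $6Me^{-4x_1}$, the following bounds hold.

1. $\|\Pi e_j\|^2\le Cx_1$ for all $j\in\{0\}\cup\mathcal L$.
2. $|\langle e_0,\sum_ju_l(j)e_j\rangle|\le CMy_1$ for all $l$. For each series, this form has trace zero and Frobenius norm at most $M$.
3. $\Gamma\succeq(NM-CMy_1)I$.
4. $\phi^{*T}\Gamma\phi^*\le NM\|\phi^*\|^2+C\kappa y_1$. For each series, this form is positive semidefinite with trace $M\|\phi^*\|^2\le\kappa$.

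The Gram matrix of the $X_j$ dominates that of $(I-\Pi)X_j=(I-\Pi)e_j$. The latter equals $\Gamma$ minus the Gram matrix of the $\Pi e_j$, whose trace is at most $CMx_1$. Hence
$$NM-CMy_1\le\nu\le NM.\tag{8}$$

For $\phi\in\mathcal F$, put $r_\phi=F_0-\sum_j\phi_jF_j$ and $z_\phi=e_0-\sum_j\phi_je_j$. Since $\Pi r_\phi=r_\phi$,
$$\Psi(\phi)-\|e_0\|^2=\|r_\phi+\Pi z_\phi\|^2-\|\Pi z_\phi\|^2-2\Big\langle e_0,\sum_j\phi_je_j\Big\rangle+\phi^T(\Gamma-\nu I)\phi.$$
Bound 1 and $\|\phi\|_1^2\le\kappa$ give $\|\Pi z_\phi\|^2\le C\kappa y_1$. Bound 2 and $\|p\|_1\le\varepsilon$ show that the inner product is at most $C\kappa y_1$ in absolute value.

At $\phi^*$ we have $r_{\phi^*}=0$. By bound 4 and (8), the right side is then at most $C\kappa y_1$. At $\hat\phi$, bound 3 and (8) show that it is at least $\|r_{\hat\phi}+\Pi z_{\hat\phi}\|^2-C\kappa y_1$. As $\Psi(\hat\phi)\le\Psi(\phi^*)$, we conclude that
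$$\|r(s-M:s-1)\|^2=\|r_{\hat\phi}\|^2\le C\kappa y_1.$$

**Step II. Extrapolation.** The sequence $r(M+\cdot)$ solves the recurrence of $f_0$, and $s>2M$. By Lemma B.4(a), the energy $\|r(s-M:t)\|^2$ grows by a factor of at most $1+\varepsilon$ at each $t\ge s$. Write $r_I=r(s:s+n-1)$. Since $n\varepsilon\le1$,
$$\|r_I\|^2\le\big((1+\varepsilon)^n-1\big)C\kappa y_1\le Cn\varepsilon\kappa y_1\le C\zeta^2y_n.\tag{9}$$

**Step III. Noise in the forecast.** Write $\hat\phi=\sum_lp_lu_l$ with $\|p\|_1\le\varepsilon$, and put $H_l=H_{u_l}$, so that $\|H_l\|^2\le nM$. Let $E=e(s-M:s-1)$. Then $d=r_I-w$, where $w=\sum_lp_lH_lE$.

Fix $n$ and $J$. Apply Lemma B.1(a), with $u=4x_n$, to each of the $M^2$ deterministic matrices $H_l^T\Pi_JH_{l'}$. Each has Frobenius norm at most $nM$. Summing the resulting bounds with weights $|p_lp_{l'}|$ gives
$$\big|\|\Pi_Jw\|^2-NV_J\big|\le C\varepsilon^2nMy_n\le C\zeta^2y_n.\tag{10}$$
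This holds for all admissible $p$ at once, so it does not matter that $\hat\phi$ depends on $E$.

The matrix $r_I$ is a combination of length-$n$ blocks of $f_0$. Hence $\Pi_Jr_I$ and $G_n$ lie in a deterministic space of dimension at most $k+1$. By Lemma B.1(b), the projection of each $H_lE$ onto this space has squared norm at most $CnMx_n$, except with probability $e^{-4x_n}$. The projection of $w$ then has norm at most $C\zeta\sqrt{x_n}$, so
$$|\langle\Pi_Jr_I,w\rangle|\le C\zeta\sqrt{x_n}\,\|r_I\|,\qquad|\langle G_n,w\rangle|\le C\zeta\sqrt{x_n}\,\|G_n\|.$$
Together with (9) and (10), this gives both inequalities of the proposition.

**Step IV. Union bound.** We have $9M^2\le\gamma^2$ and $e^{-4x_n}\le\gamma^{-3}e^{-x_n}$. By (6), the total failure probability is at most
$$9M^2\sum_n\binom n{K_n}e^{-4x_n}\le\frac1{16\gamma^2}.\qquad∎$$

### B.3 Proof of Theorem 4.1

The forecasts use only data from before $s$. So the noise on $I$ is independent of $d$, and $v_J=NK_n+NV_J$.

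**Step I. False alarm at one time.** Without a change, $Y=d+e(s:s+n-1)$. Condition on a past in $\mathcal E_s$, taking $G_n=0$. Then $m=\|\Pi_Jd\|$ satisfies $m^2\le N\zeta^2+C\zeta^2y_n$. By Lemma B.1(b), except with probability $e^{-x_n}$,
$$\begin{aligned}\|\Pi_JY\|^2-v_J&\le C\zeta^2y_n+2\sqrt{(NK+2m^2)x_n}+2x_n\\&\le2x_n+2\sqrt{NKx_n}+C\zeta y_n.\end{aligned}$$
For small $c_0$ we have $C\zeta\le\eta$, and this is at most $h_n$.

Let $A_t$ be the event that some scan ending at $t$ exceeds its threshold. By (6) and Proposition 4.1,
$$\mathbb P_\infty(A_t)\le\frac{\bar n}{16\gamma^2}+\frac1{16\gamma}\le\frac1{8\gamma}.$$

**Step II. Conditional false alarm rate.** Let $U_t$ be the event that the scan has raised no alarm by time $t$. It is certain for $t\le T_0$. Put $W=3M\le\gamma$. The event $A_t$ depends only on noise after time $t-W$, so it is independent of $U_{t-W}$.

We show by induction that $\mathbb P_\infty(A_t\mid U_{t-1})\le1/(4\gamma)$. If this holds at all earlier times, then
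$$\mathbb P_\infty(U_{t-1})\ge\Big(1-\frac1{4\gamma}\Big)^W\mathbb P_\infty(U_{t-W})\ge\tfrac12\mathbb P_\infty(U_{t-W}).\tag{11}$$
It follows that
$$\mathbb P_\infty(A_t\cap U_{t-1})\le\mathbb P_\infty(A_t)\,\mathbb P_\infty(U_{t-W})\le\frac{\mathbb P_\infty(U_{t-1})}{4\gamma}.$$
Adding the clock leaves the conditional alarm rate below $1/\gamma$. Hence $ARL_0\ge\gamma$.

The event $\mathcal E_\tau$ is likewise independent of $U_{\tau-W}$, and the data before $\tau$ have the no-change law. So (11) also gives
$$\mathbb P_\tau(\mathcal E_\tau^c\mid\hat\tau\ge\tau)\le\frac1{8\gamma^2}.\tag{12}$$

**Step III. Power of the scan.** Take $s=\tau$ and $n\le\bar n$. The matrix $g_I=g(\tau:\tau+n-1)$ satisfies a recurrence of order at most $2k$. Choose $J$ by Lemma B.3, and use $G_n=\Pi_Jg_I$ in Proposition 4.1. By persistence, $m_g=\|G_n\|$ satisfies
$$m_g^2\ge P((1-\eta)n-\ell).$$

Condition on a past in $\mathcal E_\tau\cap\{\hat\tau\ge\tau\}$. The conditional mean of $\Pi_JY$ is $G_n+\Pi_Jd$. Its norm $m$ satisfies
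$$m^2-NV_J\ge m_g^2-C\zeta m_g\sqrt{y_n}-C\zeta^2y_n,\qquad m\le m_g+\zeta\sqrt N+C\zeta\sqrt{y_n}.$$
Apply Lemma B.1(b), and then the arithmetic–geometric mean inequality to the cross terms. With probability at least $1-e^{-u}$,
$$\begin{aligned}S_{\tau,n}&\ge m^2-NV_J-2\sqrt{(NK+2m^2)u}\\&\ge(1-\eta)m_g^2-C\zeta^2y_n/\eta-C_1\big(u/\eta+\sqrt{NKu}\big).\end{aligned}$$
Fix $c_0$ so that also $C\zeta^2\le\eta^2$. The last expression then exceeds $h_n$ whenever (7) holds with $P'=(1-\eta)^2P$.

**Step IV. Mean delay.** Put $T=\hat\tau-\tau+1$ and $n_b=\lceil n(b)\rceil$. Since $n(b)\le C_\eta(n_*(P)+\ell)$, condition (4) ensures that $n_b\le\bar n$.

Given $\mathcal E_\tau$ and $\hat\tau\ge\tau$, Step III shows that $\mathbb P(T>\lceil n(u)\rceil)\le e^{-u}$ for $u\le b$. Lemma B.5 therefore bounds the conditional mean of $\min(T,n_b)$ by $n(1)+1$.

If $T>n_b$, the clock stops the procedure after at most $2\gamma$ further steps on average. With (12),
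$$\mathbb E_\tau[T\mid\hat\tau\ge\tau]\le n(1)+1+\frac{n_b}{8\gamma^2}+2\gamma\Big(\frac1\gamma+\frac1{8\gamma^2}\Big)\le n(1)+4.$$
This bound does not depend on $\tau$. The theorem follows because $\psi(P')\le C\psi(P)$. ∎

### B.4 Proof of Theorem 4.2

**Step I. The noise.** Write $Y=\mu+\xi$ for the signal and noise parts. The noise part is independent of the training sample.

Each observation enters at most $L$ windows, so the map from $e$ to $\xi$ is a contraction. Thus $\Pi_J\xi$ has covariance at most $I$. For a unit vector $(w_t)$, each entry of $\sum_tw_te(t-L+1:t)$ has variance one, so $\mathbb E\|\sum_tw_t\xi(t)\|^2\le N$. Hence $v_J\le NK$, and Lemma B.1(b) applies with $\rho=NK$.

**Step II. False alarms.** Without a change, (2) gives $m=\|\Pi_J\mu\|\le\sqrt{na_0}$. Except with probability $e^{-x_n}$,
$$\|\Pi_JY\|^2-v_J\le(m+\sqrt{2x_n})^2+2\sqrt{NKx_n}\le h_n.$$
By (6), the alarm probability at each time is at most $1/(2\gamma)$. So $ARL_0\ge\sum_{j\ge0}(1-j/(2\gamma))_+\ge\gamma$.

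**Step III. Delay.** Take $s=\tau+L-1$. The residuals are then independent of $\{\hat\tau\ge\tau\}$, and the rows of $\mu$ obey the recurrence of $f_1$. By Lemma B.3 and (2), some $J$ has $\|\Pi_J\mu\|^2\ge(1-\eta)na_1$.

Put $a=(1-\eta)^2a_1$. By Lemma B.1(b), with probability at least $1-e^{-u}$,
$$S_{s,n}\ge na-2u/\eta-2\sqrt{NKu}.$$
Let $\lambda=1-\sqrt{a_0/a}\in(0,1]$. Then $\lambda^2a=P_0$, and Cauchy–Schwarz gives
$$(\sqrt{na_0}+\sqrt{2x_n})^2\le(1-\lambda)na+2x_n/\lambda.$$
Consequently,
$$\lambda(S_{s,n}-h_n)\ge nP_0-(2+\eta)x_n-3\sqrt{NKx_n}-2u/\eta-2\sqrt{NKu}.$$
This is positive whenever (7) holds with $P'=P_0$, $\ell=0$ and $C_1=2$. Lemma B.5 now gives $\mathcal D\le L+n(1)$. ∎

### B.5 Proof of Theorem 4.3

**Step I. A block with few false alarms.** Suppose $ARL_0\ge\gamma$ and $1\le n<\gamma$. Then some $\tau>T_0$ with $\mathbb P_\infty(\hat\tau\ge\tau)>0$ satisfies
$$\mathbb P_\infty(A\mid\hat\tau\ge\tau)\le n/\gamma,\qquad A=\{\hat\tau<\tau+n\}.\tag{13}$$
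Otherwise, splitting time into blocks of length $n$ would give $ARL_0<n\sum_{j\ge0}(1-n/\gamma)^j=\gamma$.

In Steps II–IV we condition on $\hat\tau\ge\tau$. This does not affect the law of the data on $I=[\tau,\tau+n-1]$.

**Step II. Part (a).** Fix $\bar P>P(g)$ and $\vartheta\in(0,1)$, and take $n=\lfloor2(1-\vartheta)b/\bar P\rfloor$.

After the change, the log-likelihood ratio on $I$ has law $N(E/2,E)$, where $E=\|g_I\|^2$. By (1), $E\le2(1-\vartheta)b$ for large $\gamma$, uniformly in $\tau$. So the log-likelihood ratio exceeds $(1-\vartheta/2)b$ with probability $o(1)$. By (13),
$$\mathbb P_\tau(A)\le\gamma^{1-\vartheta/2}\,n/\gamma+o(1)=o(1).$$
Thus $\mathcal D\ge(1-o(1))n$. Let $\vartheta\downarrow0$ and $\bar P\downarrow P(g)$.

**Step III. A prior for part (b).** Put $q=\lfloor k/2\rfloor$, $m=\lfloor n_*/(144q)\rfloor$ and $n=6qm$. Then $n_*/48\le n\le n_*/24$.

For $i\in[q]$, draw an integer $j_i\in((2i-1)m,2im]$ and a sign vector $\xi_i\in\{\pm1\}^N$, all uniformly and independently. Set
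$$g(t)=\sqrt{\frac{2P}{qN}}\sum_{i=1}^q\xi_i\cos(2\pi j_it/n).$$
This sequence has order at most $k$.

If frequencies $\omega_r$ are $\Delta$-separated modulo one, the Montgomery–Vaughan inequality [10] gives, on every interval $I'$,
$$\sum_{t\in I'}\Big|\sum_r\alpha_re^{2\pi i\omega_rt}\Big|^2\ge(|I'|-\Delta^{-1})\sum_r|\alpha_r|^2.$$
Our frequencies $\pm j_i/n$ are $1/(6q)$-separated. Hence every such $g$ is $(P,3k)$-persistent.

**Step IV. Second moment.** Let $Z$ be the likelihood ratio on $I$, averaged over the prior, and put $a=nP/q$. The cosines are orthogonal on $I$. For an independent copy $g'$ of $g$, we therefore have
$$\mathbb E_\infty Z^2=\mathbb Ee^{\langle g_I,g'_I\rangle}=\Big(1+\frac{\cosh(a/N)^N-1}{m}\Big)^q.$$

Put $z=b/k+\Lambda\ge1$, so that $n_*P=k(z+\sqrt{Nz})$. Since $k\le3q$, we have $a\le(z+\sqrt{Nz})/8$. Considering the cases $z\ge N$ and $z<N$ separately gives
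$$\cosh(a/N)^N\le\exp\big(\min\{a,\,a^2/(2N)\}\big)\le e^{z/4}.$$

Also $e^\Lambda\le e+n_*/k$ and $m\ge n_*/(144k)$. The hypothesis $n_*\ge Ck^3$ thus gives $e^{\Lambda/4}\le\sqrt m$ and $\sqrt m\ge q$. It follows that
$$\mathbb E_\infty Z^2\le\big(1+e^{b/(4k)}/q\big)^q\le e\gamma^{1/8}.$$

By Cauchy–Schwarz, (13) and $n\le\sqrt\gamma/24$, the prior average of $\mathbb P_\tau(A)$ is at most $(e\gamma^{1/8}n/\gamma)^{1/2}\le1/2$. So some $g$ has $\mathcal D\ge n/2\ge n_*/96$.

**Step V. Part (c).** Let the change occur at $T_0+1$, and put $A=\{\hat\tau-T_0\le\sqrt\gamma\}$. By Markov's inequality, $A$ has probability at least $1/2$. If the signal instead equals the post-change constant at all times, then $A$ has probability at most $\gamma^{-1/2}$.

The Kullback–Leibler divergence between these two laws is $T_0P/2$. The data processing inequality gives $T_0P/2\ge b/4-\log2$, which implies the claim. ∎

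### B.6 Derivation of (5)

Write the drift parameter of [1] as $c=D+c'$, where $D=N(L-k_0)\sigma^2$ and $La_0<c'<La_1$. Their inequality (34) certifies run length $\gamma$ only if $h\ge Lb/x^*$, with $x^*$ defined in their (30). Their delay bound (52) is at least $2h/\omega$, where $\omega=La_1-c'$. Its coefficient of $b$ is therefore at least $2L/(x^*\omega)$.

By their (30), the number $y=1-2\sigma^2x^*\in(0,1)$ solves $cy^2=Dy+La_0$. This has two consequences.

First, $c'y^2\ge La_0$, so $y\ge\sqrt{a_0/a_1}$. Hence
$$x^*\omega\le\frac{(1-\sqrt{a_0/a_1})\,L(a_1-a_0)}{2\sigma^2}\le\frac{L(\sqrt{a_1}-\sqrt{a_0})^2}{\sigma^2}.$$

Second, $y\ge D/c$, so $x^*\le c'/(2\sigma^2c)$. Hence
$$\frac1{x^*\omega}\ge\frac{2\sigma^2(D+c')}{c'(La_1-c')}\ge2\sigma^2\Big(\frac{4D}{(La_1)^2}+\frac1{La_1}\Big).$$

These two bounds give the two terms of (5). ∎
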